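\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\dd}{\mathrm d}
\newcommand{\eb}{\bar\varepsilon}

\begin{document}
\title{Simple data-driven model predictive control beyond the small-noise regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much measurement noise the regularized data-driven model predictive control (MPC) scheme without terminal ingredients can tolerate.
Its known closed-loop guarantees require small noise.
We show that, for minimal linear plants with no pole outside the unit circle, the scheme tolerates adversarial output noise of any given size.
This needs data from a white, zero-padded experiment, an initial window as long as the horizon, and a sufficiently large horizon and regularization.
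The closed loop is then exponentially input-to-state stable on an explicit region, and the noise in the data leaves no residual error.
If the smallest Jordan block on the unit circle has size $r$, the tolerated noise grows with the data length $N$ as $N^{r-1/2}$, up to a logarithmic factor.
No method which computes a linear feedback from the same experiment guarantees a larger exponent.
For Lyapunov stable plants, we obtain global stability despite input saturation for noise of order $\sqrt N$.
Conversely, with bounded inputs and a pole outside the unit circle, no controller tolerates every noise level.
\end{abstract}

\section{Introduction}
Data-driven model predictive control (MPC) predicts with a Hankel matrix of one measured trajectory instead of a model~\cite{Willems,YangLi,DeePC}.
When the measurements are noisy, a slack variable and a quadratic regularizer are added.
Bongard, Berberich, K\"ohler and Allg\"ower~\cite{Bongard} proved that the resulting scheme works without terminal ingredients: for each sufficiently long horizon, there is a noise threshold below which the closed loop is practically stable.
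That threshold is not explicit, and the estimates behind it contain factors which grow with the horizon and the data length.
One may expect some threshold to be unavoidable, since bounded noise which is correlated with the input cannot be averaged out~\cite{Tse}.
We show that this depends on the poles of the plant.
If none lies outside the unit circle, then more data and a longer horizon compensate for any amount of noise, and we determine the rate at which they do so.

\subsection*{Related work}
Closed-loop guarantees under bounded noise go back to~\cite{TEC}, which uses terminal equality constraints; see~\cite{Overview} for a survey.
The closest result is~\cite[Thm.~2]{Bongard}.
The inherent robustness approach~\cite{Inherent} and the extension to output regulation~\cite{Liu} also assume sufficiently small noise.
Exponential stability without terminal conditions is obtained in~\cite{Bold} for sufficiently accurate surrogate models, and a tube-based scheme is shown to be practically input-to-state stable in~\cite{Wang}.
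The prediction error and the bias caused by noise and regularization are studied in~\cite{Breschi,Moffat,Sasfi}.
We are not aware of a stability guarantee for the regularized scheme under adversarial noise of arbitrary size.

Quantitative versions of the Fundamental Lemma appear in~\cite{RobustFL,QuantFL}.
As in~\cite{Green,QuantFL}, we remove the free response from the data with the Cayley--Hamilton theorem.
Our variant averages over many powers of the system matrix, which makes the constants independent of the horizon.
For known plants, the role of the closed unit disc in bounded-input stabilization is classical~\cite{YSS}, and we borrow the ideas of low-gain feedback~\cite{Lin} and damping control~\cite{JQ}.
An adaptive design for bounded inputs, state measurements and stochastic noise is given in~\cite{Siriya}.

\subsection*{Contribution}
We analyze the one-step scheme of~\cite{Bongard} and change only its tuning and its experiment.
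First, we show that it coincides with a model-based MPC scheme whose initial state and cost are perturbed, where the cost perturbation is small at \emph{every} prediction step.
From this, we derive exponential input-to-state stability under explicit conditions which allow large noise (Theorem~\ref{thm:main}), and global stability with active input constraints for Lyapunov stable plants (Theorem~\ref{thm:global}).
Second, we find the growth exponent of the noise margin for every plant with spectral radius one, and we show that the margin stays bounded for plants with larger spectral radius and bounded inputs (Theorem~\ref{thm:margin}).

The results have restrictions.
The experiment is designed, the noise acts on the output only, and there are no output constraints.
Large noise calls for strong regularization, which slows down the closed loop.
The input constraints are inactive on the region in Theorem~\ref{thm:main}.
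For small noise, \cite{Bongard} covers strongly unstable plants and general persistently exciting data, which we do not.

\subsection*{Outline}
Section~\ref{sec:prelim} contains the setting and a quantitative Fundamental Lemma.
Section~\ref{sec:robust} states the scheme and its guarantees, and Section~\ref{sec:margin} treats the noise margin.
An example and a conclusion follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\subsection*{Notation}
Time intervals consist of integers.
We write $\|\cdot\|$ for the Euclidean norm of vectors and sequences and for the induced matrix norm, $\|x\|_Q^2=x^\top Qx$, and $\|h\|_1=\sum_k\|h_k\|$.
Convolution is denoted by $*$, the spectral radius by $\rho(A)$, and the Hankel matrix of depth $L$ by $H_L(\cdot)$.
The relation $a\lesssim b$ means $a\le cb$ with $c$ depending only on the dimensions $n,m,p$ and the weight $Q$ introduced below.
The symbol $c_G$ denotes positive constants which may also depend on the plant, $R$ and $\U$, and which may change from line to line.

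\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}
The plant is an unknown minimal system
\begin{align}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{align}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$, and we write $w=(u,y)$.
An upper bound on $n$ suffices for the design.
The input constraint set $\U$ is closed and convex and, after scaling, contains the unit ball.
The weights $Q,R\succ0$ are given.

One trajectory $w^\dd$ on $[0,N)$, with arbitrary initial state, is recorded offline.
The measurements are $\tilde y^\dd_t=y^\dd_t+\varepsilon^\dd_t$ offline and $\tilde y_t=y_t+\varepsilon_t$ online.
The noise satisfies $\|\varepsilon^\dd_t\|,\|\varepsilon_t\|\le\eb$ and is otherwise arbitrary.
We fix a horizon $L\ge\max\{3,2n\}$ and an integer design parameter $K\ge\max\{3,\|Q\|\}$.
The current level of the online noise is
\begin{align*}
e_t=\Big(\frac1L\sum_{s=t-L}^{t-1}\|\varepsilon_s\|^2\Big)^{1/2}\le\eb .
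\end{align*}

\subsection{White experiments}
\begin{assumption}\label{ass}
Let $M=(2nK+3)L$.
The input $u^\dd$ satisfies $\|u^\dd_t\|\le1$, vanishes outside $[M,N-M)$, and, for some $\gamma>0$,
\begin{align}\label{eq:white}
\sum_tu^\dd_t(u^\dd_{t+j})^\top=\begin{cases}\gamma I,&j=0,\\0,&1\le j\le M.\end{cases}
\end{align}
\end{assumption}
We call $\delta=\eb\sqrt{N/\gamma}$ the noise-to-input ratio, and we note that $\delta\ge\eb$.

Such inputs are easy to construct.
Choose $k$ with $M\le2^k<2M$, and take the first and the second half of the first $2^{k+1}$ terms of the Rudin--Shapiro sequence.
These two $\pm1$ sequences form a Golay pair, i.e., their autocorrelations cancel at all nonzero lags~\cite{Golay,Rudin}.
Start with $2^k$ zeros, and apply both sequences to each input channel in turn, each followed by $2^k$ zeros.
This \emph{Golay experiment} satisfies Assumption~\ref{ass} with $N=(4m+1)2^k$ and $\gamma=2^{k+1}$.
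Hence $N\lesssim KL$ and $\delta\lesssim\eb$.
Rudin's bound $5\sqrt t$ on the partial Fourier sums of length $t$ of the sequence~\cite{Rudin} gives
\begin{align}\label{eq:rudin}
\Big\|\sum_{s<t}\lambda^{-s}u^\dd_s\Big\|\lesssim\sqrt N\quad\text{for }|\lambda|=1,\ t\le N.
\end{align}

\subsection{A Fundamental Lemma with uniform constants}
We first construct a filter with small energy which reproduces all free responses.

\begin{lemma}\label{lem:filter}
If $d\ge1$ is an integer and $\rho(A)^{2d}\le2$, then there is a real sequence $\phi$ supported on $[d,2nd]$ with $\|\phi\|_1\le3^n$, $\|\phi\|^2\le n9^n/d$, and
\begin{align}\label{eq:filter}
A^k=\sum_i\phi_iA^{k-i}\quad\text{for }k\ge2nd.
\end{align}
Moreover, if $\rho(A)^L\le2$, then every sequence $f_k=\Gamma A^{k+L}x$, with any matrix $\Gamma$, satisfies
\begin{align}\label{eq:extra}
\|f_k\|^2\lesssim\frac1L\sum_{s=-L}^{-1}\|f_s\|^2\quad\text{for }k\in[0,L).
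\end{align}
\end{lemma}
\begin{proof}
For $q\in[d,2d)$, the Cayley--Hamilton theorem for $A^q$ yields $A^k=\sum_{j=1}^nc_{q,j}A^{k-jq}$ with $\sum_j|c_{q,j}|\le(1+\rho(A)^q)^n\le3^n$.
Averaging over $q$ gives~\eqref{eq:filter}.
Each lag $i=jq$ arises from at most $n$ pairs $(j,q)$, so $|\phi_i|\le n3^n/d$, and the bounds on $\phi$ follow.

Now let $d=\lfloor L/(2n)\rfloor\ge L/(4n)$.
For $k\ge0$, \eqref{eq:filter} implies $\|f_k\|^2\le(n9^n/d)\sum_{s=-L}^{k-d}\|f_s\|^2$.
Thus, each further block of $d$ samples increases the accumulated energy by a factor of at most $1+n9^n$.
Since $4n$ blocks cover $[0,L)$, we obtain~\eqref{eq:extra}.
\end{proof}

Let $H=H_{2L}(w^\dd)$ and $E=H_{2L}(\varepsilon^\dd)$.
We index the block rows by $k\in[-L,L)$, so that column $s\in[0,N-2L]$ of $H$ has the entries $w^\dd_{s+L+k}$.
The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:row}
\|(E\alpha)_k\|\le\delta\sqrt\gamma\,\|\alpha\|\quad\text{for all }\alpha\text{ and }k.
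\end{align}
With $\phi$ from Lemma~\ref{lem:filter} for $d=KL$, define for a finitely supported input $h$
\begin{align*}
a[h]_s=\frac1\gamma\sum_kh_k^\top u^\dd_{s+L+k},\qquad b[h]=a[h]-a[\phi*h].
\end{align*}

\begin{lemma}\label{lem:FL}
Suppose Assumption~\ref{ass} holds and $\rho(A)^{2KL}\le2$.
Let $h$ be supported on $[-2L,L)$, and let $g$ be the trajectory which it generates from rest.
Then $a[h]$ and $a[\phi*h]$ are supported on $[0,N-2L]$, and
\begin{align}\label{eq:rep}
Hb[h]=g_{[-L,L)},\qquad\gamma\|b[h]\|^2\lesssim\|h\|^2.
\end{align}
If $h$ is an impulse of norm one at a time in $[0,L)$, then
\begin{align}\label{eq:imp}
\gamma\|a[\phi*h]\|^2\lesssim\frac1{KL},\qquad\|Eb[h]\|\lesssim\delta.
\end{align}
\end{lemma}
\begin{proof}
The sequence $a[h]$ is supported on $(M-2L,N-M+L)$, and $a[\phi*h]_s=\sum_i\phi_ia[h]_{s+i}$.
This gives the claim on the supports.
It also shows that
\begin{align*}
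z_k=\sum_sa[h]_s\,w^\dd_{s+L+k},\qquad k\in[-2L-2nd,L),
\end{align*}
is well defined and hence a trajectory of~\eqref{eq:sys}.
By~\eqref{eq:white}, its input is $h$.
Therefore, $z=g+f$ with a free response $f$.
For $k\in[-L,L)$, we have $(Ha[h])_k=z_k$ and
\begin{align*}
(Ha[\phi*h])_k=\sum_i\phi_iz_{k-i}=\sum_i\phi_if_{k-i}=f_k .
\end{align*}
Here, we used $k-i<-2L$ for $i\ge d\ge3L$, and then~\eqref{eq:filter}.
This proves the identity in~\eqref{eq:rep}.

By~\eqref{eq:white}, $\gamma\|a[h']\|^2=\|h'\|^2$ whenever the support of $h'$ has diameter at most $M$.
Taking $h'=h$ and $h'=\phi*h$ gives the bound in~\eqref{eq:rep} and the first bound in~\eqref{eq:imp}.
For an impulse, the entries of $Ea[h]$ are the inner products of the components of $\varepsilon^\dd$ with $2L$ shifts of $a[h]$.
These shifts are orthogonal and have norm $\gamma^{-1/2}$, so Bessel's inequality gives $\|Ea[h]\|\le\delta$.
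Finally, $\|Ea[\phi*h]\|\lesssim\delta$ follows from~\eqref{eq:row} and the first bound in~\eqref{eq:imp}.
\end{proof}

The second bound in~\eqref{eq:imp} improves on~\eqref{eq:row} by a factor of order $\sqrt L$.
This gain is what allows for large noise.

\section{Robust data-driven MPC}\label{sec:robust}

\subsection{Robust data-driven MPC scheme}
Given $\mu>0$, the problem solved at time $t$ is
\begin{subequations}\label{eq:MPC}
\begin{align}
J_t=\min_{\alpha,\sigma,\bar u,\bar y}\ &\sum_{k=0}^{L-1}\big(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\big)+\mu\gamma\|\alpha\|^2+K\|\sigma\|^2\\
\text{s.t. }&\begin{bmatrix}\bar u\\\bar y+\sigma\end{bmatrix}=\begin{bmatrix}H_{2L}(u^\dd)\\H_{2L}(\tilde y^\dd)\end{bmatrix}\alpha,\\
&(\bar u_k,\bar y_k)=(u_{t+k},\tilde y_{t+k}),\quad k\in[-L,0),\\
&\bar u_k\in\U,\quad k\in[0,L).
\end{align}
\end{subequations}
This is the robust problem of~\cite{Bongard} with $l=L$, $\lambda_\alpha\eb=\mu\gamma$ and $\lambda_\sigma/\eb=K$.
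It has a unique solution, because it is strictly convex and $H_{2L}(u^\dd)H_{2L}(u^\dd)^\top=\gamma I$.

\begin{algorithm}[H]
\caption{Robust data-driven MPC}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Given:} data $(u^\dd,\tilde y^\dd)$, $Q$, $R$, $\U$, $L$, $K$, $\mu$.
\State Solve~\eqref{eq:MPC} with the latest $L$ measurements.
\State Apply $u_t=\bar u_0$, increase $t$ by one, and repeat.
\end{algorithmic}
\end{algorithm}

The algorithm starts at $t=0$, after the plant has run on $[-2L,0)$ with some input.
We will impose the conditions
\begin{align}\label{eq:design}
\rho(A)^{2KL}\le2,\qquad\mu\ge K^2L\delta^2 .
\end{align}
The first one holds for all $L$ if $\rho(A)\le1$, and it also admits slowly unstable plants.
The regularization turns the weights into $\hat R=R+\mu I$ and $\hat Q=(Q^{-1}+K^{-1}I)^{-1}$, where $Q/2\preceq\hat Q\preceq Q$.
We set
\begin{align*}
\langle w,w'\rangle=u^\top\hat Ru'+y^\top\hat Qy',\qquad\ell(w)=\langle w,w\rangle,
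\end{align*}
and we call $\sum_k\ell(w_k)$ the cost of a trajectory.

\subsection{Main technical result}
For the optimal $\alpha$ at time $t$, the sequence $\hat w=(\bar u,\hat y)=H\alpha$ is a trajectory of the true plant on $[-L,L)$.
We denote its states by $\hat x_k$ and put $\eta_t=\sqrt{J_t/(KL)}$.

\begin{lemma}\label{lem:tech}
Suppose Assumption~\ref{ass} and~\eqref{eq:design} hold.
\begin{enumerate}
\item[(a)] Let $g$ be a trajectory on $[-2L,L)$ which starts from rest and has input $h$.
If $g_k=w_{t+k}$ on $[-L,0)$ and $h_k\in\U$ on $[0,L)$, then
\begin{align*}
J_t\lesssim\mu\|h\|^2+\sum_{k=0}^{L-1}\ell(g_k)+KLe_t^2 .
\end{align*}
\item[(b)] We have $\sum_{k=0}^{L-1}\ell(\hat w_k)\lesssim J_t$ and
\begin{align*}
\sum_{k=-L}^{-1}\|\hat y_k-y_{t+k}\|^2\lesssim L(\eta_t^2+e_t^2).
\end{align*}
\item[(c)] There are vectors $\pi_k=(\pi^u_k,\pi^y_k)$ with $\|\pi^u_k\|\lesssim\sqrt\mu\,\eta_t$ and $\|\pi^y_k\|\lesssim\eta_t$ such that
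\begin{align}\label{eq:VI}
\sum_{k=0}^{L-1}\big(\langle\hat w_k,g_k\rangle+\pi_k^\top g_k\big)\ge0
\end{align}
for every trajectory $g$ on $[0,L)$ which starts from rest and whose input $h$ satisfies $\bar u_k+h_k\in\U$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:tech}.
Part (c) says that $\hat w$ solves the model-based problem with initial state $\hat x_0$ and stage cost $\ell(w_k)+2\pi_k^\top w_k$.
By (a) and (b), the errors in the cost and in the initial state are of order $K^{-1/2}$ relative to the \emph{average} signal size, plus the online noise.
The offline noise enters only through~\eqref{eq:design}.

\subsection{Closed-loop stability guarantees}
Let $V(x)=x^\top Px$ be the optimal infinite-horizon cost for $\ell$ without constraints, let $F$ be the optimal gain, and let $S=\hat R+D^\top\hat QD+B^\top PB$.
With $\nu_k=S^{1/2}(u_k-Fx_k)$, the Riccati equation states that any two trajectories satisfy
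\begin{align}\label{eq:ric}
\langle w_k,w'_k\rangle+x_{k+1}^\top Px'_{k+1}-x_k^\top Px'_k=\nu_k^\top\nu'_k .
\end{align}

We call an integer $\tau\ge n$ a \emph{steering time} if, for each trajectory on $[0,\tau)$, some trajectory on $[0,\tau)$ with the same initial state ends in the zero state and has at most four times its cost.
It replaces the stabilizability and detectability constants of~\cite{Bongard}, and it is estimated in Lemma~\ref{lem:tau} below.
The definition has three consequences:
\begin{enumerate}
\item[(S1)] Every trajectory satisfies $V(x_0)\le4\sum_{k<\tau}\ell(w_k)$.
\item[(S2)] Its state $x_\tau$ can be reached from rest in $\tau$ steps at a cost of at most $9\sum_{k<\tau}\ell(w_k)$. (Subtract the two trajectories.)
\item[(S3)] Under $u=Fx$, we have $V(x_\tau)\le\frac34V(x_0)$. (Combine (S1) and~\eqref{eq:ric}.)
\end{enumerate}
We measure the closed-loop state by
\begin{align*}
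Z_t=V(x_t)+\sum_{s=t-2L}^{t-1}\ell(w_s).
\end{align*}

\begin{theorem}[Stability at any noise level]\label{thm:main}
There is $K_0$, depending only on $n,m,p,Q$, with the following property.
Suppose $K\ge K_0$, Assumption~\ref{ass} and~\eqref{eq:design} hold, and $L\ge K\tau\ln L$ for a steering time $\tau$.
Unless $\U=\R^m$, suppose also that $Z_0\le\lambda_{\min}(\hat R)/K$.
Then, for all admissible offline and online noise, Algorithm~\ref{alg} yields
\begin{subequations}
\begin{align}
\sqrt{Z_t}&\lesssim2^{-t/(3L)}\sqrt{Z_0}+\sqrt L\max_{0\le s\le t}e_s,\label{eq:ISS}\\
\limsup_{t\to\infty}\sqrt{\ell(w_t)}&\lesssim\limsup_{t\to\infty}e_t.\label{eq:gain}
\end{align}
\end{subequations}
Without online noise, $\sum_{t\ge0}\ell(w_t)-V(x_0)\lesssim Z_0/K$.
\end{theorem}
\begin{proof}
Parts I--III treat the case $\U=\R^m$, and Part IV adds the constraints.
We take $K_0\ge10$.
Then $L\ge K$ and $(3/4)^{L/\tau}\le L^{-2}\le1/(KL)$.

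\textbf{Part I} (optimal value).
Use (S2) to reach $x_{t-L}$ from rest, follow the actual trajectory up to time $t$, and continue with $u=Fx$.
This trajectory costs at most $9Z_t$.
Since $\hat R\succeq\mu I$, Lemma~\ref{lem:tech}(a) gives
\begin{align}\label{eq:J}
J_t\lesssim Z_t+KLe_t^2,\qquad\eta_t\lesssim\sqrt{Z_t/(KL)}+e_t .
\end{align}

\textbf{Part II} (deviation from the optimal feedback).
By~\eqref{eq:ric}, the stable system which maps $\nu$ to $(\hat R^{1/2}u,\hat Q^{1/2}y)$ has $\ell_2$-gain at most one.
The impulse response of a stable scalar system of order $n$ has $\ell_1$-norm at most $2n+1$ times this gain~\cite{BoydDoyle}.
Hence, if $g$ is the trajectory from rest with $\nu_0=v$, $\|v\|=1$, and $\nu_k=0$ for $k\ge1$, then
\begin{align}\label{eq:l1}
\sum_{k\ge0}\sqrt{\ell(g_k)}\lesssim1 .
\end{align}
Since~\eqref{eq:VI} holds for both $g$ and $-g$, it follows that $|\sum_{k<L}\langle\hat w_k,g_k\rangle|\lesssim\eta_t$.
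Let $x^g_k$ be the states of $g$, $T=L-\tau$, and $\hat\nu_0=S^{1/2}(\bar u_0-F\hat x_0)$.
Summing~\eqref{eq:ric} over $[0,T)$ shows that
\begin{align*}
\sum_{k<L}\langle\hat w_k,g_k\rangle=v^\top\hat\nu_0-\hat x_T^\top Px^g_T+\sum_{k=T}^{L-1}\langle\hat w_k,g_k\rangle .
\end{align*}
We have $V(\hat x_T)\lesssim J_t$ by (S1) and Lemma~\ref{lem:tech}(b).
Further, $V(x^g_1)\le1$ and (S3) give $V(x^g_T)\lesssim1/(KL)$, which also bounds the cost of $g$ from time $T$ on.
The last two terms are therefore $\lesssim\eta_t$ in absolute value.
As $v$ is arbitrary, $\|\hat\nu_0\|\lesssim\eta_t$.

Next, the inputs of $\hat w$ and $w$ agree in the past.
Thus, $\chi_k=\hat x_k-x_{t+k}$, $k\in[-L,0]$, is a free motion, which we continue to $k>0$.
From~\eqref{eq:ric}, (S1) and~\eqref{eq:extra}, we infer
\begin{align*}
\sum_{k=-L}^{-1}\|S^{1/2}F\chi_k\|^2&\le\sum_{k=-L}^{-1}\|C\chi_k\|_{\hat Q}^2+V(\chi_0)\\
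&\lesssim\sum_{k=-L}^{-1}\|C\chi_k\|^2\lesssim L(\eta_t^2+e_t^2),
\end{align*}
where the last step is Lemma~\ref{lem:tech}(b).
Applying~\eqref{eq:extra} once more, now with $\Gamma=S^{1/2}F$, gives $\|S^{1/2}F\chi_0\|\lesssim\eta_t+e_t$.
In closed loop, $\nu_t=\hat\nu_0+S^{1/2}F\chi_0$.
With~\eqref{eq:J}, we obtain
\begin{align}\label{eq:nu}
\|\nu_t\|\le c\big(\sqrt{Z_t/(KL)}+e_t\big),
\end{align}
where $c$ depends only on $n,m,p,Q$.

\textbf{Part III} (contraction).
Fix $t$ and split the closed-loop trajectory into two summands.
The first agrees with it before $t$ and continues with $u=Fx$.
The second is the response from rest to $\nu_t,\nu_{t+1},\dots$.
By~\eqref{eq:ric} and (S3), the first summand has $Z$-value at most $Z_t$ at all later times, and at most $Z_t/16$ at time $t+3L$.
At time $t+T$, the second has $Z$-value at most $\sum_{s=t}^{t+T-1}\|\nu_s\|^2$.
Let $\bar Z$ and $\bar e$ be the maxima of $Z_s$ and $e_s$ over $[t,t+3L]$, and choose $K_0$ such that $c\sqrt{3/K_0}\le1/8$.
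Since $\sqrt Z$ is a seminorm, \eqref{eq:nu} implies
\begin{align*}
\sqrt{\bar Z}&\le\sqrt{Z_t}+\tfrac18\sqrt{\bar Z}+c\sqrt{3L}\,\bar e,\\
\sqrt{Z_{t+3L}}&\le\tfrac14\sqrt{Z_t}+\tfrac18\sqrt{\bar Z}+c\sqrt{3L}\,\bar e\\
&\le\tfrac12\sqrt{Z_t}+2c\sqrt{3L}\,\bar e .
\end{align*}
The first inequality also holds on shorter intervals.
Iteration gives~\eqref{eq:ISS} and $\limsup\sqrt{Z_t/L}\lesssim\limsup e_t$.
The same splitting at time $t-L$, together with (S3) and~\eqref{eq:l1}, gives
\begin{align*}
\sqrt{\ell(w_t)}\lesssim\sqrt{Z_{t-L}/L}+\max_{t-L\le s\le t}\|\nu_s\|,
\end{align*}
and~\eqref{eq:gain} follows.
Without online noise, \eqref{eq:ric}, \eqref{eq:nu} and~\eqref{eq:ISS} yield $\sum_t\ell(w_t)-V(x_0)=\sum_t\|\nu_t\|^2\lesssim Z_0/K$.

\textbf{Part IV} (constraints).
We have $\gamma\|\alpha\|^2\ge\|\bar u\|^2$ and, by~\eqref{eq:design}, $KL\eb^2\le\mu/K$.
Along the unconstrained closed loop, \eqref{eq:J} and~\eqref{eq:ISS} thus give, for $k\in[0,L)$,
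\begin{align*}
\lambda_{\min}(\hat R)\|\bar u_k\|^2\le J_t\lesssim Z_0+KL\eb^2\le2\lambda_{\min}(\hat R)/K .
\end{align*}
If $K_0$ is large enough, then $\|\bar u_k\|\le1$.
The unconstrained minimizer is then feasible at all times, and the two closed loops coincide.
\end{proof}

The bounds of Theorem~\ref{thm:main} do not involve the offline noise.
If the online noise dies out, the state converges to zero even though the data are corrupted.
Otherwise, the asymptotic output error is at most a multiple of the online noise, with a factor depending only on the dimensions and $Q$.
The closed-loop cost is close to the optimal cost for the weights $\hat Q,\hat R$.

\begin{remark}
The proof uses the offline noise only through $\sum_t\|\varepsilon^\dd_t\|^2\le N\eb^2$, and the online noise only through $e_t$.
Outliers and coarse quantization are therefore covered.
The constant $K_0$ grows rapidly with $n$, and we have not tried to optimize it.
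\end{remark}

\subsection{Global stability guarantees}
Lemma~\ref{lem:tech} remains valid when the input saturates.
This leads to a global result for Lyapunov stable plants, which may contain integrators and undamped oscillators.
Let
\begin{align*}
X_t=\max_{t-2L\le s\le t}\|x_s\|+L\max_{t-2L\le s<t}\|u_s\| .
\end{align*}

\begin{theorem}[Global stability]\label{thm:global}
Suppose $\sup_k\|A^k\|<\infty$ and $\U$ is bounded.
There is $K_G$, depending on the plant, $Q$, $R$ and $\U$, with the following property.
If $L\ge K\ge K_G$, Assumption~\ref{ass} holds, $\mu=K^{1/4}L^2$ and $\delta\le\sqrt L/K$, then, for all initial conditions and all admissible noise, Algorithm~\ref{alg} yields
\begin{align*}
\sup_{t\ge0}X_t&\le c\Big(X_0+\sup_{t\ge0}e_t\Big),\\
\limsup_{t\to\infty}X_t&\le c\limsup_{t\to\infty}e_t .
\end{align*}
The constant $c$ depends only on the plant, $Q$, $R$, $\U$ and $K$.
\end{theorem}
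\begin{proof}
We first identify the feedback as a perturbed damping control, then derive a decrease condition, and finally close the loop.
Condition~\eqref{eq:design} holds.
Put $\kappa=K^{-1/4}$ and $\tilde e_t=K^{1/8}e_t$, so that $\mu=L^2/\kappa$.
In this proof, $c_G\ge1$ and the $O$-terms do not depend on $K$ or $L$, and $K_G$ is so large that $\hat R\preceq2\mu I$.

Choose coordinates $x=(x^1,x^2)$ with $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ is orthogonal and $A_2$ is Schur.
Summing geometric series gives
\begin{align*}
\sum_{i<L}(A_1^i)^\top C_1^\top\hat QC_1A_1^i=L\bar P+O(1),\qquad A_1^\top\bar PA_1=\bar P .
\end{align*}
By observability, $c_G^{-1}I\preceq\bar P\preceq c_GI$.
Let $z_t=B_1^\top\bar PA_1x^1_t$.

\textbf{Part I} (the feedback).
The state $A^Lx$ can be reached from rest in $L$ steps with inputs of size $c_G\|x\|/L$.
Indeed, it suffices to add $A^{in}x/\lfloor L/n\rfloor$ to the state during the $i$-th block of $n$ steps, for $i=1,\dots,\lfloor L/n\rfloor$.
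Taking $x=x_{t-2L}$ and superposing the actual inputs, we reach $x_{t-L}$ with inputs of size $c_GX_t/L$.
We continue with the actual past and then with zero input.
Lemma~\ref{lem:tech}(a) gives $J_t\le c_GL(X_t^2/\kappa+Ke_t^2)$, and hence
\begin{align*}
\eta_t\le c_G(K^{-3/8}X_t+e_t),\qquad\sqrt\mu\,\eta_t\le c_GL(\kappa X_t+\tilde e_t).
\end{align*}
Let $G_i$ be the Markov parameters, which are bounded.
Inequality~\eqref{eq:VI} for an impulse at time $k$ reads
\begin{align}\label{eq:VIk}
(\hat R\bar u_k+q_k)^\top(v-\bar u_k)\ge0\quad\text{for all }v\in\U,
\end{align}
with $q_k=\pi^u_k+\sum_{i=k}^{L-1}G_{i-k}^\top(\hat Q\hat y_i+\pi^y_i)$.
Set $U=\max_{0\le k<L}\|\bar u_k\|$.
By Lemma~\ref{lem:tech}(b) and~\eqref{eq:extra}, $\hat y_i=CA^ix_t+O(\eta_t+e_t+LU)$.
Therefore,
\begin{align*}
q_k=\sum_{i=k}^{L-1}G_{i-k}^\top\hat QCA^ix_t+O\big(L(\kappa X_t+\tilde e_t+LU)\big).
\end{align*}
Choosing $v=0$ in~\eqref{eq:VIk} gives $\mu U\le c_GL(X_t+\tilde e_t+LU)$.
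For $k=0$, the sum above equals $Lz_t+O(X_t)$.
For small $\kappa$, we conclude that
\begin{align}\label{eq:damp}
\begin{split}
&L\|u_t\|\le LU\le c_G\kappa(X_t+\tilde e_t),\\
&q_0=L(z_t+\Delta_t),\qquad\|\Delta_t\|\le c_G(\kappa X_t+\tilde e_t).
\end{split}
\end{align}

\textbf{Part II} (decrease).
Suppose that $X_s\le\bar X$ and $\tilde e_s\le\kappa\bar X$ on $[t_0,t]$ for some $\bar X>0$, and let $\theta=\min\{1,\kappa\bar X/L\}$.
On this interval, \eqref{eq:damp} and boundedness of $\U$ give $\|u_s\|\le c_G\theta$ and $\|\Delta_s\|\le c_G\kappa\bar X$.
Since $v^\top\hat Ru-u^\top\hat Ru\le\frac14\|v\|_{\hat R}^2$, Inequality~\eqref{eq:VIk} implies
\begin{align*}
u_s^\top z_s\le v^\top z_s+\frac{\mu}{2L}\|v\|^2+(\|u_s\|+\|v\|)\|\Delta_s\| .
\end{align*}
Take $v=-\theta z_s/(c_1\bar X)$, where $c_1\ge1$ is a constant of type $c_G$ with $\|z_s\|\le c_1\bar X$.
Then $v\in\U$, and $\mu\theta/L\le\bar X$ gives
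\begin{align*}
u_s^\top z_s\le-\frac{\theta\|z_s\|^2}{2c_1\bar X}+c_G\kappa\theta\bar X .
\end{align*}
The function $W_s=\|x^1_s\|_{\bar P}^2$ satisfies $W_{s+1}-W_s=2u_s^\top z_s+\|B_1u_s\|_{\bar P}^2$, and the last term is at most $c_G\kappa\theta\bar X$.
The pair $(A_1,B_1^\top\bar PA_1)$ is observable because $(A_1,B_1)$ is controllable.
Hence $\sum_{i<n}\|z_{s+i}\|^2\ge W_s/c_G-c_G\kappa^2\bar X^2$, and
\begin{align}\label{eq:W}
W_{s+n}\le\Big(1-\frac{\theta}{c_G\bar X}\Big)W_s+c_G\kappa\theta\bar X
\end{align}
for $t_0\le s\le t+1-n$, where $\theta/\bar X\le1$.

\textbf{Part III} (conclusion).
The component $x^2$ is stable and is driven by inputs of size $c_G\kappa\bar X/L$.
Together with~\eqref{eq:W}, this gives
\begin{align*}
X_{t+1}\le c_2X_{t_0}+c_2\sqrt\kappa\,\bar X
\end{align*}
with a constant $c_2\ge1$ of type $c_G$.
Enlarging $c_2$ if necessary, we also get $\limsup X_t\le c_2\sqrt\kappa\bar X$ if the hypothesis of Part II holds for all $t\ge t_0$.
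Choose $K_G$ such that $c_2\sqrt\kappa\le1/2$.
By induction, $X_t\le\bar X$ for all $t$ whenever $\bar X>\max\{2c_2X_0,\sup_t\tilde e_t/\kappa\}$.
This is the first claim.
Any $\bar X>\max\{\limsup X_t,\limsup\tilde e_t/\kappa\}$ satisfies the hypothesis from some time on, so that $\limsup X_t\le\bar X/2$.
This is the second claim.
\end{proof}

With the Golay experiment and $K$ fixed, Theorem~\ref{thm:global} admits $\eb$ of order $\sqrt N$.
A global region of attraction for open-loop stable plants is pointed out in~\cite{Bongard} as a benefit of omitting terminal constraints.
Theorem~\ref{thm:global} establishes it for large noise and for semisimple poles on the unit circle.

\section{The noise margin}\label{sec:margin}
In Theorem~\ref{thm:main}, a longer horizon requires a larger $\mu$, which in turn increases $\tau$.
The next lemma, proved in Appendix~\ref{app:tau}, shows that the horizon wins this competition.

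\begin{lemma}\label{lem:tau}
Suppose $\rho(A)\le1$ and every Jordan block of $A$ on the unit circle has size at least $r\ge1$.
For all sufficiently large $\mu$, there is a steering time $\tau\le c_G\,\mu^{1/(2r)}\ln\mu$.
\end{lemma}

\begin{theorem}[Noise margin]\label{thm:margin}
Fix $K\ge K_0$ and use the Golay experiment, so that $N$ is of order $L$.
The constants below may also depend on $K$ and $r$.
\begin{enumerate}
\item[(i)] Let $A$ and $r$ be as in Lemma~\ref{lem:tau}, and set $\mu=L\max\{1,K^2\delta^2\}$.
There is $c_G>0$ such that, for all large $L$ and all
\begin{align*}
\eb\le c_G\,L^{r-1/2}/(\ln L)^{2r},
\end{align*}
the conclusions of Theorem~\ref{thm:main} hold whenever $Z_0\le\lambda_{\min}(\hat R)/K$.
In particular, each fixed noise level is tolerated for all large $L$.
\item[(ii)] Suppose $A$ has a Jordan block of size $r$ on the unit circle, and the experiment starts from rest.
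There are $c_G>0$ and a compact family of minimal plants with the same $A,B,D$ such that the following holds.
For $\eb\ge c_GN^{r-1/2}$, one and the same data set is admissible for~\eqref{eq:sys} and for all members of the family, but no strictly causal linear time-invariant output feedback asymptotically stabilizes all members.
\item[(iii)] Suppose $\rho(A)>1$ and $\U$ is bounded.
There is $c_G>0$ such that, for $\eb\ge c_G$ and any causal controller, the state diverges for some online noise and some arbitrarily small initial state.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part I.}
Under the bound on $\eb$, we have $L\le\mu\le(c'L/\ln^2L)^{2r}$ for large $L$, where $c'$ can be made arbitrarily small by decreasing $c_G$.
Lemma~\ref{lem:tau} then gives $K\tau\ln L\le L$, and Theorem~\ref{thm:main} applies.

\textbf{Part II.}
Choose a Jordan basis of $A$ which is closed under conjugation.
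Let $v$ be the eigenvector of the given block, $\lambda$ its eigenvalue, and $\zeta x$ the coordinate of $x$ along $v$.
By observability, $C$ maps the other basis eigenvectors for $\lambda$ into a proper subspace of $\mathbb C^p$.
Pick a real unit vector $c_0$ outside this subspace.
Let $C_\theta$ be the real matrix with $C_\theta v=\theta c_0$ which agrees with $C$ on all basis vectors other than $v$ and $\bar v$.
Here, $\theta$ ranges over the unit circle, or over $\{\pm1\}$ if $\lambda$ is real.
By the Hautus test, all plants $(A,B,C_\theta,D)$ are minimal.

Their outputs differ from $y^\dd_t$ by at most $c_G|\zeta x^\dd_t|$.
For suitable vectors $b_j$,
\begin{align*}
\zeta x^\dd_t=\sum_{j<r}\sum_{s<t}\binom{t-1-s}{j}\lambda^{t-1-s-j}\,b_j^\top u^\dd_s .
\end{align*}
Summation by parts and~\eqref{eq:rudin} give $|\zeta x^\dd_t|\le c_GN^{r-1/2}$.
Thus, $(u^\dd,y^\dd)$ is an admissible noisy data set for every member.

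Fix a feedback and let $A_\theta$ be the closed-loop matrix.
It depends on $\theta$ only through a rank-one term with the row $\theta\zeta+\bar\theta\bar\zeta$, or $\theta\zeta$ if $\lambda$ is real.
Hence, $\det(I-A_\theta/\lambda)$ is affine in $\theta$ and $\bar\theta$, regarded as independent variables.
It vanishes for $\theta=0$ and every $\bar\theta$, since $(v,0)$ is then an eigenvector for $\lambda$.
Therefore, $\det(I-A_\theta/\lambda)=a\theta$ for some constant $a$.
Suppose that all $A_\theta$ are Schur.
If $\lambda$ is real, the determinant is positive for both $\theta=1$ and $\theta=-1$, which is impossible.
Otherwise, the power series $\operatorname{tr}\log(I-A_\theta/\lambda)$ is a continuous logarithm of $a\theta$ on the unit circle, which is also impossible.

\textbf{Part III.}
Let $\Pi$ be the spectral projection for the eigenvalues outside the unit circle.
On its range, choose a norm with $|Ax|\ge\varrho|x|$ for some $\varrho>1$.
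Every state with $|\Pi x|>z_*:=\max_{u\in\U}|\Pi Bu|/(\varrho-1)$ diverges under all admissible inputs.
Take any small $x\neq0$ in the range of $\Pi$, and let $t$ be the first time with $|A^tx|>z_*$.
For $s<t$, we have $\|CA^sx\|\le c_G$.
With the noise $\mp CA^sx$, the initial states $\pm x$ produce the same measurements and inputs before time $t$.
The two states at time $t$ differ by $2A^tx$, so one of them satisfies $|\Pi x_t|>z_*$.
\end{proof}

For $\rho(A)=1$, let $r$ be the size of the smallest Jordan block on the unit circle.
Then (i) and (ii) match up to the logarithm.
Indeed, the constant in (i) is uniform over the family in (ii) (see Appendix~\ref{app:tau}), and the feedback of Algorithm~\ref{alg} is linear near the origin.
For Lyapunov stable plants, Theorem~\ref{thm:global} removes the logarithm.
The exponent has a simple meaning.
Over $L$ steps, the weakest mode on the unit circle has a gain of order $L^r$, while the noise can imitate a gain of order at most $\eb\sqrt L$.

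\begin{remark}
The choice of $K$ and $\mu$ in (i) uses only the dimensions, $Q$ and $\eb$.
The plant determines how long the horizon has to be.
If all Jordan blocks on the unit circle have the same size $r$, the guarantee can be made semiglobal.
Zero input on $[-2L,0)$ and (S1) give $Z_0\le c_GL^{2r-1}\|x_{-2L}\|^2$, whereas $\mu$ may be taken of order $(L/\ln^2L)^{2r}$.
We make no such claim for blocks of different sizes.
\end{remark}

\begin{remark}
Statement (ii) is an obstruction to data informativity in the sense of~\cite{Inform}.
It does not concern controllers which continue to learn online, or experiments which are tuned to known pole locations.
\end{remark}

\section{Example}\label{sec:ex}
Consider $r$ integrators in series with a fixed stable scalar filter which has no zero at $1$.
The output is measured by a uniform quantizer with step $q$, so that $\eb=q/2$.
By Theorem~\ref{thm:margin}(i), a data length of order
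\begin{align*}
q^{2/(2r-1)}(\ln q)^{4r/(2r-1)}
\end{align*}
suffices as $q\to\infty$.
For a double integrator, this is $q^{2/3}$ up to logarithms.
For a single integrator and bounded $\U$, Theorem~\ref{thm:global} gives a global guarantee from $O(q^2)$ samples.
In both cases, the quantization step may far exceed the response of the filter to any input in the unit ball.

\section{Conclusion}\label{sec:concl}
With a white experiment and a long initial window, regularized data-driven MPC without terminal ingredients needs no small-noise assumption for plants without poles outside the unit circle.
For bounded inputs, no other plant admits such a guarantee.
When the spectral radius is one, the tolerated noise grows as $N^{r-1/2}$ up to a logarithm, and this exponent is optimal among linear designs from the same experiment.
It remains open whether these results extend to general persistently exciting inputs, to process disturbances, and to active constraints in the presence of nontrivial Jordan blocks on the unit circle.

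\begin{thebibliography}{99}
\bibitem{Willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, 2005.
\bibitem{YangLi} H. Yang and S. Li, ``A data-driven predictive controller design based on reduced Hankel matrix,'' in \emph{Proc. Asian Control Conf.}, 2015.
\bibitem{DeePC} J. Coulson, J. Lygeros, and F. D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. European Control Conf.}, 2019.
\bibitem{Bongard} J. Bongard, J. Berberich, J. K\"ohler, and F. Allg\"ower, ``Robust stability analysis of a simple data-driven model predictive control approach,'' arXiv:2103.00851, 2021.
\bibitem{Tse} D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, ``Optimal asymptotic identification under bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~38, 1993.
\bibitem{TEC} J. Berberich, J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
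\bibitem{Overview} J. Berberich and F. Allg\"ower, ``An overview of systems-theoretic guarantees in data-driven model predictive control,'' arXiv:2406.04130, 2024.
\bibitem{Inherent} J. Berberich, J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``Stability in data-driven MPC: an inherent robustness perspective,'' arXiv:2205.11859, 2022.
\bibitem{Liu} W. Liu, G. Wang, and L. Xie, ``Data-driven output regulation via predictive control,'' arXiv:2611.18020, 2026.
\bibitem{Bold} L. Bold, I. Schimperna, K. Worthmann, and J. K\"ohler, ``Exponential stability of data-driven nonlinear MPC based on input/output models,'' arXiv:2603.16808, 2026.
\bibitem{Wang} C. Wang and D. Angeli, ``Tube-based robust data-driven predictive control for linear time-invariant systems,'' arXiv:2604.15252, 2026.
\bibitem{Breschi} V. Breschi, A. Chiuso, and S. Formentin, ``Data-driven predictive control in a stochastic setting: a unified framework,'' \emph{Automatica}, vol.~152, 2023.
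\bibitem{Moffat} K. Moffat, F. D\"orfler, and A. Chiuso, ``The bias of subspace-based data-driven predictive control,'' arXiv:2507.02468, 2025.
\bibitem{Sasfi} A. Sasfi, J. Eising, and F. D\"orfler, ``Soft projections for robust data-driven control,'' arXiv:2604.00900, 2026.
\bibitem{RobustFL} J. Coulson, H. van Waarde, and F. D\"orfler, ``Robust fundamental lemma for data-driven control,'' arXiv:2205.06636, 2022.
\bibitem{QuantFL} J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. D\"orfler, and F. Allg\"ower, ``A quantitative and constructive proof of Willems' Fundamental Lemma and its implications,'' arXiv:2208.00905, 2022.
\bibitem{Green} M. Green and J. B. Moore, ``Persistence of excitation in linear systems,'' \emph{Syst. Control Lett.}, vol.~7, 1986.
\bibitem{YSS} Y. Yang, E. D. Sontag, and H. J. Sussmann, ``Global stabilization of linear discrete-time systems with bounded feedback,'' \emph{Syst. Control Lett.}, vol.~30, 1997.
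\bibitem{Lin} Z. Lin and A. Saberi, ``Semi-global exponential stabilization of linear discrete-time systems subject to input saturation via linear feedbacks,'' \emph{Syst. Control Lett.}, vol.~24, 1995.
\bibitem{JQ} V. Jurdjevic and J. P. Quinn, ``Controllability and stability,'' \emph{J. Differential Equations}, vol.~28, 1978.
\bibitem{Siriya} S. Siriya, J. Zhu, D. Ne\v si\'c, and Y. Pu, ``Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints,'' arXiv:2304.00569, 2023.
\bibitem{Golay} M. J. E. Golay, ``Complementary series,'' \emph{IRE Trans. Inf. Theory}, vol.~7, 1961.
\bibitem{Rudin} W. Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol.~10, 1959.
\bibitem{BoydDoyle} S. Boyd and J. Doyle, ``Comparison of peak and RMS gains for discrete-time systems,'' \emph{Syst. Control Lett.}, vol.~9, 1987.
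\bibitem{Inform} H. J. van Waarde, J. Eising, M. K. Camlibel, and H. L. Trentelman, ``The informativity approach to data-driven analysis and control,'' arXiv:2302.10488, 2023.
\bibitem{Kailath} T. Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma~\ref{lem:tech}}\label{app:tech}
For any $\alpha$, write $(\bar u,\hat y)=H\alpha$.
Eliminating $\bar y$ and $\sigma$ turns the objective of~\eqref{eq:MPC} into
\begin{align}\label{eq:red}
\begin{split}
&\sum_{k\ge0}\big(\|\bar u_k\|_R^2+\|\hat y_k+(E\alpha)_k\|_{\hat Q}^2\big)+\mu\gamma\|\alpha\|^2\\
&\quad+K\sum_{k<0}\|\hat y_k+(E\alpha)_k-\tilde y_{t+k}\|^2 .
\end{split}
\end{align}
The eliminated slack is $\sigma_k=\hat y_k+(E\alpha)_k-\tilde y_{t+k}$ for $k<0$, and it satisfies $K\sigma_k=\hat Q(\hat y_k+(E\alpha)_k)$ for $k\ge0$.

\textbf{Part I.}
In the setting of (a), $\alpha=b[h]$ is feasible by Lemma~\ref{lem:FL}.
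By~\eqref{eq:row}, \eqref{eq:design} and~\eqref{eq:rep},
\begin{align*}
K\|E\alpha\|^2\le2KL\delta^2\gamma\|\alpha\|^2\le\mu\gamma\|\alpha\|^2\lesssim\mu\|h\|^2 .
\end{align*}
Since $\hat y_k-\tilde y_{t+k}=-\varepsilon_{t+k}$ for $k<0$, inserting $\alpha$ into~\eqref{eq:red} proves (a).

\textbf{Part II.}
From now on, $\alpha$ is optimal.
Then $\mu\gamma\|\alpha\|^2\le J_t$ and $K\|\sigma\|^2\le J_t$, and~\eqref{eq:row} and~\eqref{eq:design} give
\begin{align}\label{eq:Ea}
\|(E\alpha)_k\|\le\delta\sqrt{J_t/\mu}\le\eta_t,\qquad\|\sigma\|^2\le L\eta_t^2 .
\end{align}
The first claim in (b) follows from~\eqref{eq:red}, \eqref{eq:Ea} and $\gamma\|\alpha\|^2\ge\|\bar u\|^2$.
The second follows from~\eqref{eq:Ea} and the identity $\hat y_k-y_{t+k}=\sigma_k-(E\alpha)_k+\varepsilon_{t+k}$ for $k<0$.

\textbf{Part III.}
Let $g=(h,g^y)$ be as in (c), extended by zero to negative times.
By Lemma~\ref{lem:FL} and convexity of $\U$, $\alpha+s\,b[h]$ is feasible for $s\in[0,1]$.
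The definition of $a[h]$ gives $\gamma\alpha^\top a[h]=\sum_k\bar u_k^\top h_k$.
Therefore, half the derivative of~\eqref{eq:red} in the direction $b[h]$ equals
\begin{align*}
\sum_{k\ge0}\langle\hat w_k,g_k\rangle+\sum_{k\ge0}(E\alpha)_k^\top\hat Qg^y_k+\Lambda(h),
\end{align*}
where $\Lambda(h)=K\sigma^\top Eb[h]-\mu\gamma\,\alpha^\top a[\phi*h]$.
This derivative is nonnegative.
Set $\pi^y_k=\hat Q(E\alpha)_k$, which is bounded by~\eqref{eq:Ea}, and write the linear functional $\Lambda$ as $\sum_k(\pi^u_k)^\top h_k$.
Evaluating $\Lambda$ at impulses and using~\eqref{eq:imp} gives
\begin{align*}
\|\pi^u_k\|\lesssim\delta\sqrt{KJ_t}+\sqrt{\mu J_t/(KL)}\le2\sqrt\mu\,\eta_t ,
\end{align*}
where the last step is~\eqref{eq:design}.
This proves (c).\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tau}}\label{app:tau}
We locate the poles of the optimal closed loop and then construct the required trajectory.
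Let $\beta=\mu^{-1/(2r)}$, and let $\mu\ge\max\{1,\|R\|\}$.
The relation $\asymp$ denotes two-sided bounds with constants $c_G$, which do not depend on $\mu$ or $K$.

\textbf{Part I.}
Write the transfer matrix as $\mathcal N\mathcal D^{-1}$ with right coprime polynomial matrices.
Using the Smith form, we may assume that $\mathcal D=\mathcal U\operatorname{diag}(d_i)$ with $\mathcal U$ unimodular.
By minimality, the nonconstant $d_i$ are the invariant polynomials of $A$~\cite[Ch.~6]{Kailath}, so their root multiplicities are the Jordan block sizes.
For $|z|=1$, let $\Phi=\mathcal D^*\hat R\mathcal D+\mathcal N^*\hat Q\mathcal N$.
Coprimeness gives $\|\mathcal Dv\|^2+\|\mathcal Nv\|^2\asymp\|v\|^2$, and hence
\begin{align*}
v^*\Phi v\asymp\sum_i(1+\mu|d_i|^2)|v_i|^2,\qquad\det\Phi\asymp\prod_i(1+\mu|d_i|^2).
\end{align*}
Applied to exponential trajectories, \eqref{eq:ric} yields $\Phi=\Psi^*S\Psi$ with $\Psi=(I-F(zI-A)^{-1}B)\mathcal D$.
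Thus, $\det\Phi$ is a constant multiple of $|\psi(z)|^2$, where $\psi(z)=\det(zI-A-BF)$.

All roots of $d_i$ on the unit circle have multiplicity at least $r$.
For points $z,z'$ on the circle with $|z-z'|\le\beta$, this implies $|d_i(z')|\le c_G(|d_i(z)|+\beta^r)$.
Since $\mu\beta^{2r}=1$, we conclude that $|\psi(z')|\le c_G|\psi(z)|$.

Let $z_0$ be a root of $\psi$, and let $z$ be a closest point on the circle.
As $\psi$ has $n$ roots, there is $z'$ on the circle with $|z-z'|\le\beta$ whose distance from all roots is at least $\beta/c_G$.
Every root $z_i$ then satisfies $|z-z_i|\le c_G|z'-z_i|$.
Consequently,
\begin{align*}
c_G\ge\frac{|\psi(z')|}{|\psi(z)|}\ge\frac{\beta}{c_G|z-z_0|},
\end{align*}
which shows that $\rho(A+BF)\le1-\beta/c_G$.

\textbf{Part II.}
Observability and controllability give $c_G^{-1}I\preceq P\preceq c_G\mu I$, and hence $\|A+BF\|\le c_G\sqrt\mu$.
By Schur triangularization,
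\begin{align*}
\|(A+BF)^T\|\le(c_GT\sqrt\mu)^n(1-\beta/c_G)^{T-n}.
\end{align*}
For large $\mu$, this is at most $\mu^{-2}$ for some $T\le c_G\beta^{-1}\ln\mu$.

Let $w$ be any trajectory on $[0,T+n)$ with cost $\mathcal C$, and let $w^\star$ be the optimal trajectory from the same state $x_0$.
By~\eqref{eq:ric},
\begin{align*}
V(x_0)=\sum_{k<T}\langle w_k,w^\star_k\rangle+x_T^\top Px^\star_T .
\end{align*}
Observability gives $\|x_T\|\le c_G\sqrt{\mathcal C}$, and we have $\|x^\star_T\|\le c_G\mu^{-2}\sqrt{V(x_0)}$.
Hence, $\sqrt{V(x_0)}\le(1+c_G/\mu)\sqrt{\mathcal C}$.
Now follow $w^\star$ for $T$ steps and then steer to zero in $n$ steps.
This costs at most $(1+c_G\mu^{-3})V(x_0)$, which is at most $4\mathcal C$ for large $\mu$.
Thus, $\tau=T+n$ is a steering time.

The matrix $\mathcal D$ can be chosen from $(A,B)$ alone, and $\mathcal N$ is then affine in $C$.
All constants are therefore uniform when $C$ ranges over a compact set of matrices for which $(A,C)$ is observable.\hfill$\square$

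\end{document}
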